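\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\GED}{\mathrm{GED}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\begin{center}
{\Large ReLU Networks for Generating Graphs at an Exact Edit Distance}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Applying $d$ edit operations to a graph produces a graph at edit distance at most $d$. The true distance can be smaller, because operations may cancel up to isomorphism, and it is NP-hard to compute. Existing generative networks for similar graphs therefore guarantee only an upper bound. We show that random edits attain the exact distance for every source graph, once a nearly linear number of vertex pairs is excluded. For each fixed $\varepsilon>0$, every graph with $n$ vertices has a set of $\cO(n\log n)$ pairs such that, for all $d\le n^{2-\varepsilon}$, flipping $d$ random pairs outside this set gives a graph at edit distance exactly $d$ with high probability. Both bounds are best possible: some graphs need $\Omega(n\log n)$ excluded pairs when $d\ge n^{1+\varepsilon}$, and $\omega(n\log n)$ when $d=n^{2-o(1)}$. Consequently, ReLU networks of constant depth and size $\cO(n^2d)$ generate graphs at distance exactly $d$, almost uniformly over the permitted edits. For $d=o(n/\log n)$ no pair has to be excluded, and for $d=o(\sqrt{n/\log n})$ there is such a network that never errs. The main tool is a theorem on down-closed set families of exponentially small measure. We prove that the excluded set exists, but do not compute it efficiently.
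\end{abstract}

\section{Introduction}
Generative networks for graphs are used to propose molecules, to perturb networks and to enlarge data sets. Trained models such as GraphRNN~\cite{You} and GraphGDP~\cite{Huang} come with no guarantee on how far an output lies from a given graph. A complementary line of work constructs networks whose outputs provably meet such a constraint. Ghafoor and Akutsu obtained ReLU networks of this kind for strings~\cite{GAs}, trees~\cite{GAt} and graphs~\cite{GAg}. For a graph with $n$ vertices, their network has constant depth and size $\cO(n^2d)$, and it generates the graphs at edit distance \emph{at most} $d$.

The graph edit distance (GED) of Sanfeliu and Fu~\cite{SF} involves a minimum over all correspondences between the vertices of two graphs, and it is NP-hard to compute~\cite{Zeng}. A generator that performs $d$ operations does not know the distance of its own output. Deleting one edge and inserting another may even give back a copy of the source. The same difficulty arises in graph similarity learning, where training pairs are often made by random editing~\cite{Li,BZ,Piao,TLN}. The number of edits then serves as the label although, as noted in~\cite{TLN}, it is only an upper bound.

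Two kinds of lower bound were available, apart from the trivial one given by the numbers of edges. When the source is an Erd\H{o}s--R\'enyi graph, results on graph alignment identify the optimal correspondence~\cite{CK,WXY}. For an arbitrary source, a union bound over the $n!$ correspondences shows that $d\le\frac14\binom n2$ random edge edits give distance $d-\cO(n\log n)$. A union bound of this type appears in~\cite[Lemma~9]{WL}, and the same count underlies M\"uller's theorem on edge reconstruction~\cite{Muller}. This estimate is empty for small $d$ and does not determine the distance for any $d$. We know of no earlier result that gives the exact distance after random edits of an arbitrary graph.

In this paper, we determine when random edits form a shortest edit path. To \emph{flip} a pair of vertices means to delete it if it is an edge and to insert it otherwise. The following statements hold for every graph $G$ with $n$ vertices.
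\begin{enumerate}
\item Flipping $d$ uniformly random pairs gives distance exactly $d$ with probability at least $1-16d\ln n/n$ (Theorem~\ref{thm:GR}).
\item For $d=o(\sqrt{n/\log n})$, one linear inequality certifies the distance for almost all choices of $d$ pairs (Theorem~\ref{thm:GC}).
\item There is a set of $\cO_\varepsilon(n\log n)$ forbidden pairs such that, for every $d\le n^{2-\varepsilon}$, flipping $d$ random permitted pairs gives distance exactly $d$ with high probability (Theorem~\ref{thm:GX}).
\end{enumerate}
Each statement yields a network with the same depth and size bounds as in~\cite{GAg}. The third is the main result. For a graph with $\cO(n\log n)$ edges it is trivial, since one can forbid all deletions. Its content is that no graph, however dense or symmetric, needs more. Theorem~\ref{thm:low} shows that neither the order $n\log n$ nor the range of $d$ can be improved.

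The main result follows from a statement about arbitrary set families (Theorem~\ref{thm:down}). If a down-closed family contains a fraction $e^{-k}$ of the subsets of an $N$-element set, then after removing $\cO_\varepsilon(k)$ elements it contains almost every subset of density $N^{-\varepsilon}$. The argument of Bollob\'as and Thomason~\cite{BT} removes nothing and reaches only density $o(1/k)$. When all minimal non-members have a small size $r$, the covers of Campos and Samotij~\cite[Proposition~1.1]{CS} give a statement of our type with the loss of a power of $r$; see also~\cite{CPP} on containers and thresholds. We assume no bound on $r$, and the sharp result for graphs leaves no room for even a logarithmic loss. Our proof uses a sequential coupling in the style of Marton~\cite{Marton}, hypercontractivity~\cite{OD}, and the spread lemma of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ}. These tools are known, and we prove the forms that we need.

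Section~\ref{sec:pre} fixes the notation and collects three basic lemmas. Sections~\ref{sec:GR}, \ref{sec:GC} and~\ref{sec:GX} prove the three statements above in turn. Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:concl} closes with open problems.

\section{Preliminaries}\label{sec:pre}
Let $G$ be a vertex-labeled simple graph with vertices $v_1,\dots,v_n$, $n\ge3$, and edge set $E$. As in~\cite{GAg}, an edit operation substitutes a label, deletes or inserts an edge, or deletes or inserts an isolated vertex. The distance $\GED(G,G')$ is the least number of operations that turn $G$ into a graph isomorphic to $G'$. We write $\log$ for the binary logarithm.

Let $U$ be the set of all $N=\binom n2$ pairs of vertices. For $Z\subseteq U$, the graph $G\oplus Z$ has the labels of $G$ and the edge set $E\sd Z$. For edge sets $E,E'\subseteq U$, put
\[
\rho(E,E')=\min_{\pi}|\pi(E)\sd E'|,
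\]
where $\pi$ ranges over all permutations of the vertices. The function $\rho$ satisfies the triangle inequality. We call $Z$ \emph{geodesic} if $\rho(E,E\sd Z)=|Z|$, and denote the family of geodesic sets by $\cD(G)$. A \emph{down-set} is a non-empty family closed under taking subsets.

\begin{lemma}\label{lem:geo}
If $Z$ is geodesic, then $\GED(G,G\oplus Z)=|Z|$. The converse holds when all labels are equal. The family $\cD(G)$ is a down-set with at least $2^N/n!$ members.
\end{lemma}
\begin{proof}
Consider an edit path from $G$ to a copy of $G'=G\oplus Z$, and let $E'=E\sd Z$. The vertices that are never deleted are mapped injectively to vertices of $G'$. Extend this map to a permutation $\pi$, and take a pair $z\in E\sd\pi^{-1}(E')$. If both ends of $z$ survive, some operation flips $z$. Otherwise, either $z\in E$ was deleted before one of its ends, or $\pi(z)\in E'$ was inserted after one of its ends. Different pairs give different operations, so the path has at least $\rho(E,E')$ edge operations. This proves the first claim. With equal labels we also have $\GED(G,G')\le\rho(E,E')$, which proves the second.

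If $Z$ is geodesic and $Z'\subseteq Z$, then $|Z|\le\rho(E,E\sd Z')+|Z\setminus Z'|$, so $Z'$ is geodesic. Finally, there are at least $2^N/n!$ isomorphism classes of edge sets. In each class, a member $E'$ that minimizes $|E\sd E'|$ gives a geodesic set $E\sd E'$.
\end{proof}

On every edit path from $G$ to $G'$, the numbers of edge insertions and edge deletions differ by $|E'|-|E|$. A geodesic set therefore minimizes both numbers. It remains optimal if edge insertions, edge deletions and vertex operations are given different non-negative costs.

A \emph{$p$-random} subset of a finite set $U'$ contains each element independently with probability $p$. Its distribution is denoted by $\mu_p$. For a down-set $\cD$, let $\varphi(d)$ be the probability that a uniform $d$-subset of $U'$ belongs to $\cD$. Both $\varphi(d)$ and $\mu_p(\cD)$ are non-increasing.

\begin{lemma}\label{lem:size}
If $p\ge d/|U'|$, then $1-\varphi(d)\le2(1-\mu_p(\cD))$. If $p\le d/|U'|$, then $\varphi(d)\le2\mu_p(\cD)$.
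\end{lemma}
\begin{proof}
We may assume $p=d/|U'|$. Then $\mu_p(\cD)=\Ex\,\varphi(B)$ for a binomial variable $B$ with mean $d$. An integer mean of a binomial variable is also a median~\cite{KB}. Hence $B\ge d$ and $B\le d$ each have probability at least $1/2$.
\end{proof}

Our networks receive independent uniform integers from an interval and output the label and adjacency matrices of a graph. The size of a network is its number of neurons. For integers $y,y'$, the indicators of $y=y'$ and of $y\ge0$ are
\begin{align*}
\delta(y,y')&=\ReLU(y-y'+1)-2\,\ReLU(y-y')+\ReLU(y-y'-1),\\
[y\ge0]&=\ReLU(y+1)-\ReLU(y).
\end{align*}
For bits, $y\land y'=\ReLU(y+y'-1)$. A network is \emph{$\eta$-uniform on $U'\subseteq U$} if its output is within total variation distance $\eta$ of $G\oplus Z$, where $Z$ is a uniform $d$-subset of $U'$. The next construction discards repeated and surplus inputs in the manner of~\cite{GAg}.

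\begin{lemma}\label{lem:net}
Let $U'\subseteq U$, $1\le d\le|U'|$, and let $b\ge1$ be a constant integer. There is a ReLU network of constant depth and size $\cO(n^2d)$ whose output is always $G\oplus Z$ with $Z\subseteq U'$ and $|Z|\le d$. We have $|Z|=d$ with probability at least $1-d(d/|U'|)^b$, and conditionally on this event $Z$ is uniform.
\end{lemma}
\begin{proof}
Write $U'=\{z_1,\dots,z_{|U'|}\}$, and let $a_i$ be the adjacency entry of $z_i$ in $G$. For inputs $x_1,\dots,x_{bd}\in\{1,\dots,|U'|\}$, compute
\begin{align}
y_j&=\ReLU\Big(1-\sum_{l<j}\delta(x_j,x_l)\Big),\label{eq:y}\\
y'_j&=y_j\land\Big[d-\sum_{l\le j}y_l\ge0\Big],\\
t_i&=\sum_{j}\big(\delta(x_j,i)\land y'_j\big),\label{eq:t}\\
a'_i&=a_i+(1-2a_i)t_i.\label{eq:a}
\end{align}
The variable $y_j$ marks the first occurrence of a value, and $y'_j$ keeps the first $d$ distinct values. The bits $t_i$ describe $Z$, and $a'_i$ is the new adjacency entry of $z_i$. All other outputs are constants. The size is $\cO(d^2+n^2d)=\cO(n^2d)$.

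Split the inputs into $d$ blocks of length $b$. If $|Z|<d$, then some block consists of values seen before it, at a time when fewer than $d$ values have been seen. This has probability at most $d(d/|U'|)^b$. Conditional uniformity follows by symmetry.
\end{proof}

\section{GR$_d$-generative ReLU}\label{sec:GR}
We begin with random edits that may use every pair. A \emph{GR$_d$-generative ReLU with error $\eta$} is a ReLU network that is $\eta$-uniform on $U$ and whose output is at distance exactly $d$ from $G$ with probability at least $1-\eta$.

\begin{theorem}\label{thm:GR}
Let $G$ be any vertex-labeled graph with $n$ vertices, let $1\le d\le N$, and let $Z$ be a uniform $d$-subset of $U$. Then
\[
\Pr\big(\GED(G,G\oplus Z)=d\big)\ge1-\frac{16d\ln n}{n}.
\]
There is a GR$_d$-generative ReLU with error $17d\ln n/n$, size $\cO(n^2d)$ and constant depth.
\end{theorem}
\begin{proof}
We may assume $16d\ln n<n$, so that $n\ge5$, $d\le n$ and $p=d/N\le1/2$. We use the argument of~\cite{BT}. Put $M=\lfloor1/(2p)\rfloor\ge1/(4p)$. The union of $M$ independent $p$-random sets is $q$-random for some $q\le1/2$. If the union is geodesic, then so is each of the $M$ sets. By Lemma~\ref{lem:geo},
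\[
\mu_p(\cD(G))^M\ge\mu_{1/2}(\cD(G))\ge1/n!,
\]
and hence $\mu_p(\cD(G))\ge1-4p\ln n!$. Since $\ln n!\le(n-1)\ln n$, Lemma~\ref{lem:size} gives the first claim. For the second, apply Lemma~\ref{lem:net} with $U'=U$ and $b=2$. The additional error is $d^3/N^2\le d\ln n/n$.
\end{proof}

\begin{example}
Let $G$ be the path $v_1v_2v_3v_4$ with equal labels. Order the pairs as $12,13,14,23,24,34$, and take $d=b=2$. The input $x=4,4,3,2$ gives $y=(1,0,1,1)$ and $y'=(1,0,1,0)$. The network deletes $v_2v_3$ and inserts $v_1v_4$, so its output is again a path and has distance $0$. The input $x=1,1,5,2$ deletes $v_1v_2$ and inserts $v_2v_4$. The output is a triangle with an isolated vertex, at distance $2$. By Theorem~\ref{thm:GR}, outcomes of the first kind are rare in every large graph.
\end{example}

\section{GC$_d$-generative ReLU}\label{sec:GC}
For smaller $d$, the network can certify its own output. A \emph{GC$_d$-generative ReLU with bias $\eta$} is a ReLU network that is $\eta$-uniform on $U$ and all of whose outputs are at distance exactly $d$ from $G$.

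\begin{theorem}\label{thm:GC}
For any vertex-labeled graph $G$ with $n$ vertices and $1\le d\le N/2$, there is a GC$_d$-generative ReLU with bias $33d^2\ln n/n$, size $\cO(n^2d)$ and constant depth.
\end{theorem}
\begin{proof}
\emph{A linear certificate:} Put $\beta=1/(2d)$ and
\[
\Phi(E')=\sum_\pi\exp\big(-\beta|\pi(E)\sd E'|\big).
\]
This function is invariant under permutations of the vertices, and one flip changes it by a factor of at most $e^\beta$. Thus
\begin{equation}\label{eq:lip}
\Phi(E')\ge e^{-\beta\rho(E,E')}\,\Phi(E).
\end{equation}
Choose $\pi$ with probability $e^{-\beta|T|}/\Phi(E)$, where $T=\pi(E)\sd E$. Define $\omega_z=\Pr(z\in T)$ and $\omega(Z)=\sum_{z\in Z}\omega_z$. The entropy of $\pi$ equals $\beta\,\Ex|T|+\ln\Phi(E)$ and is at most $\ln n!$. Since $\Phi(E)\ge1$, we get $\omega(U)\le2d\ln n!$.

Suppose that $|Z|=d$ and $\omega(Z)\le1/4$. Using $e^y\le1+2y$ on $[0,1]$, we obtain
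\[
\frac{\Phi(E\sd Z)}{\Phi(E)}=e^{-\beta d}\,\Ex\,e^{2\beta|Z\cap T|}\le e^{-\beta d}\big(1+4\beta\,\omega(Z)\big)<e^{-\beta(d-1)}.
\]
By Eq.~\eqref{eq:lip}, $\rho(E,E\sd Z)>d-1$, so $Z$ is geodesic.

\medskip
\emph{The network:} Fix a set $Z_0$ of $d$ pairs that are all edges or all non-edges. It is geodesic because it changes the number of edges by $d$. Compute Eqs.~\eqref{eq:y}--\eqref{eq:t} with $U'=U$ and $b=1$, followed by
\begin{align}
s&=\Big[\sum_jy_j-d\ge0\Big]\land\Big[2d-\sum_i\lceil8d\,\omega_{z_i}\rceil\,t_i\ge0\Big],\\
t'_i&=(t_i\land s)+(1-s)\,\mathbf 1_{Z_0}(z_i).
\end{align}
Use $t'_i$ in place of $t_i$ in Eq.~\eqref{eq:a}. If $s=1$, then $|Z|=d$ and $\omega(Z)\le1/4$. If $s=0$, the network flips $Z_0$. In both cases the distance is $d$.

We have $s=1$ whenever the inputs are distinct and $\omega(Z)\le1/8$. A repetition has probability at most $d^2/N\le d^2\ln n/n$. For a uniform $d$-set, $\Ex\,\omega(Z)\le4d^2\ln n/n$, so $\omega(Z)>1/8$ has probability at most $32d^2\ln n/n$. This bounds the bias.
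\end{proof}

\begin{example}
Let $G$ have a single edge $z_0$, and let $2\le d\le(N-1)/4$. The set $T$ is either empty or of the form $\{z_0,z\}$. One finds $\omega_{z_0}>1/2$ and $\omega_z<1/(N-1)$ for $z\ne z_0$. The inequality $\omega(Z)\le1/4$ rejects exactly the $d$-sets that contain $z_0$. These are exactly the $d$-sets that are not geodesic.
\end{example}

\section{GX$_d$-generative ReLU}\label{sec:GX}
We now let $d$ be almost quadratic, at the price of excluding a few pairs. A \emph{GX$_d$-generative ReLU with forbidden set $F$ and error $\eta$} is a ReLU network that is $\eta$-uniform on $U\setminus F$ and whose output is at distance exactly $d$ from $G$ with probability at least $1-\eta$.

\begin{theorem}\label{thm:GX}
For all $0<\varepsilon<1$ and $c\ge1$ there is a constant $C$ with the following property. For sufficiently large $n$, every vertex-labeled graph $G$ with $n$ vertices has a set $F$ of at most $Cn\ln n$ pairs such that:
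\begin{enumerate}
\item[(i)] For every $d\le n^{2-\varepsilon}$, a uniform $d$-subset $Z$ of $U\setminus F$ satisfies $\GED(G,G\oplus Z)=d$ with probability at least $1-n^{-c}$.
\item[(ii)] The same holds, with $d=d_1+d_2$, if $Z$ consists of $d_1$ edges and $d_2$ non-edges chosen uniformly outside $F$, where $d_1\le n^{-\varepsilon}|E\setminus F|$ and $d_2\le n^{-\varepsilon}|U\setminus(E\cup F)|$.
\item[(iii)] For every $1\le d\le n^{2-\varepsilon}$, there is a GX$_d$-generative ReLU with forbidden set $F$, error $n^{-c}$, size $\cO(n^2d)$ and constant depth.
\end{enumerate}
\end{theorem}

The proof uses nothing about graphs beyond Lemma~\ref{lem:geo}. It rests on the following theorem, in which $U$ is an arbitrary set of $N$ elements.

\begin{theorem}\label{thm:down}
For all $0<\varepsilon<1$ and $c\ge1$ there are constants $C$ and $N_0$ with the following property. Let $\cD$ be a down-set on $N\ge N_0$ elements with $\mu_{1/2}(\cD)=e^{-k}$. Then there is a set $F$ with $|F|\le Ck$ such that, for every $p\le N^{-\varepsilon}$, a $p$-random subset of $U\setminus F$ belongs to $\cD$ with probability at least $1-N^{-c}$.
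\end{theorem}

We first show that a random set $W$ of constant density can be brought into $\cD$ by removing a set $R$ that concentrates nowhere outside $F$. We then show that a sparse sample of $W$ reveals very little about $R$. Finally, we use this uncertainty to find a value of $R$ that misses a still sparser sample completely.

A \emph{repair} on $U'\subseteq U$ is a pair $(W,R)$ of jointly distributed random subsets of $U'$ such that $W\setminus R\in\cD$ always holds. We say that $W$ is \emph{$(q,\kappa)$-bounded} if $\Pr(W=A)\le e^\kappa\mu_q(A)$ for all $A\subseteq U'$. For $\kappa=0$, this means that $W$ is $q$-random. We say that $R$ is \emph{$(\sigma,\gamma)$-diffuse} if
\[
\Ex\,e^{\sigma|R\cap J|}\le e^{\sigma\gamma|J|}\qquad\text{for all }J\subseteq U'.
\]
By Jensen's inequality, $R$ is then $(\sigma',\gamma)$-diffuse for all $0<\sigma'\le\sigma$.

\begin{lemma}\label{lem:couple}
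Let $0<q<1$. A $(q,\kappa)$-bounded set $W$ can be coupled with a $(q/9)$-random set $W'$ so that $\Ex\,e^{|W'\setminus W|}\le e^{\kappa/2}$.
\end{lemma}
\begin{proof}
Number the elements $1,2,\dots$, and take independent uniform variables $u_i\in[0,1]$. Let $a_i$ be the conditional probability of $i\in W$ given $W\cap\{1,\dots,i-1\}$. Put $i$ in $W$ if $u_i<a_i$, and in $W'$ if $u_i<q/9$. Let $\Lambda_i=a_i/q$ if $i\in W$, and $\Lambda_i=(1-a_i)/(1-q)$ otherwise. The product of the $\Lambda_i$ is the likelihood ratio of $W$ with respect to $\mu_q$, so it lies in $(0,e^\kappa]$ almost surely.

Let $X_i$ be the indicator of $i\in W'\setminus W$. Given $u_1,\dots,u_{i-1}$, and with $a=a_i$, the mean of $\Lambda_i^{-1/2}$ is
\[
\sqrt{aq}+\sqrt{(1-a)(1-q)}\le1-\tfrac12(\sqrt q-\sqrt a)^2.
\]
If $a\ge q/9$, then $X_i=0$. If $a<q/9$, the right side is at most $1-2q/9$, and multiplying by $e^{X_i}$ increases the mean by
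\[
(e-1)\Big(\frac q9-a\Big)\sqrt{\frac{1-q}{1-a}}\le\frac{2q}9.
\]
In both cases $e^{X_i}\Lambda_i^{-1/2}$ has conditional mean at most $1$. Therefore
\[
e^{-\kappa/2}\,\Ex\,e^{|W'\setminus W|}\le\Ex\prod_ie^{X_i}\Lambda_i^{-1/2}\le1.\qedhere
\]
\end{proof}

The next lemma is the central step. When $\sigma$ is small, it greatly reduces $\kappa$ while forbidding a number of elements proportional to $\kappa$.

\begin{lemma}\label{lem:round}
Let $0<\sigma\le1$, $\gamma\ge0$ and $\gamma'>0$. Suppose that $U'$ has a repair in which $W$ is $(q,\kappa)$-bounded and $R$ is $(\sigma,\gamma)$-diffuse. Then there is a set $J\subseteq U'$ with $|J|\le\kappa/(2\gamma')$ such that $U'\setminus J$ has a repair whose first set is $(q/9,\sigma|J|/2)$-bounded and whose second set is $(\sigma/2,\gamma+\gamma')$-diffuse.
\end{lemma}
\begin{proof}
Couple $W$ and $W'$ as in Lemma~\ref{lem:couple}, and draw $R$ from its conditional distribution given $W$. Put $R'=R\cup(W'\setminus W)$. Then $W'\setminus R'\subseteq W\setminus R$, so $(W',R')$ is a repair. For $J\subseteq U'$, define
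\[
\Psi(J)=e^{-\sigma(\gamma+\gamma')|J|/2}\;\Ex\,e^{\sigma|R'\cap J|/2}.
\]
The Cauchy--Schwarz and Jensen inequalities give
\[
\Ex\,e^{\sigma|R'\cap J|/2}\le\big(\Ex\,e^{\sigma|R\cap J|}\big)^{1/2}\big(\Ex\,e^{\sigma|W'\setminus W|}\big)^{1/2}\le e^{\sigma\gamma|J|/2+\sigma\kappa/4}.
\]
Choose $J$ to maximize $\Psi$. From $\Psi(J)\ge\Psi(\emptyset)=1$ we obtain $\gamma'|J|\le\kappa/2$.

Now reweight the distribution of $(W',R')$ in proportion to $e^{\sigma|R'\cap J|/2}$. The normalizing constant is at least $1$, so no probability grows by a factor above $e^{\sigma|J|/2}$. Thus $W'\setminus J$ becomes $(q/9,\sigma|J|/2)$-bounded on $U'\setminus J$. For $I\subseteq U'\setminus J$, the new mean of $e^{\sigma|R'\cap I|/2}$ is
\[
\frac{\Psi(J\cup I)}{\Psi(J)}\,e^{\sigma(\gamma+\gamma')|I|/2}\le e^{\sigma(\gamma+\gamma')|I|/2}.
\]
Hence the reweighted pair $(W'\setminus J,R'\setminus J)$ is the required repair.
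\end{proof}

In the next two lemmas, $h\ge2$ is an integer, $0<q\le1/2$, and
\begin{equation}\label{eq:r}
0<r\le\tfrac12(q/4)^h.
\end{equation}
The set $W$ is $q$-random. The set $P$ keeps each element of $W$ with probability $r/q$, using fresh independent choices. In particular, $P$ is $r$-random.

\begin{lemma}\label{lem:hyp}
Every real function $f$ satisfies $\Ex\big(\Ex[f(W)\mid P]^{2h}\big)\le\big(\Ex\,f(W)^2\big)^h$.
\end{lemma}
\begin{proof}
First let the ground set have one element. Write $f=a+b\chi$, where $\chi$ is the indicator of $W\ne\emptyset$, normalized to have mean $0$ and variance $1$. The variable $\xi=\Ex[\chi\mid P]$ has mean $0$. It equals $\sqrt{(1-q)/q}$ with probability $r$, and $-r/(1-r)$ times this value otherwise. Hence $\Ex|\xi|^j\le2rq^{-h}$ for $2\le j\le2h$. By the binomial theorem and Eq.~\eqref{eq:r},
\[
\Ex(a+b\xi)^{2h}\le a^{2h}+2r(4/q)^h\big(a^{2h-2}b^2+b^{2h}\big)\le(a^2+b^2)^h.
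\]
For the induction step, split the ground set into two parts, with conditional expectation operators $T_1$ and $T_2$. The induction hypothesis, Minkowski's inequality and the induction hypothesis again give
\[
\|T_1T_2f\|_{2h}\le\big\|\,\|T_2f\|_{L^2(W_1)}\big\|_{L^{2h}(P_2)}\le\big\|\,\|T_2f\|_{L^{2h}(P_2)}\big\|_{L^2(W_1)}\le\|f\|_2.\qedhere
\]
\end{proof}

A random set $Q$ is \emph{$\theta$-spread} if $\Pr(J\subseteq Q)\le\theta^{|J|}$ for all $J$.

\begin{lemma}\label{lem:post}
Let $(W,R)$ be a repair on $U'$ in which $W$ is $q$-random and $R$ is $(\sigma,\gamma)$-diffuse, with $0<\gamma\le1$. Let $0<\theta<1$, and suppose that $\lambda=r(\theta^2q)^{-h}\le\sigma$. Then, outside an event for $P$ of probability at most $\exp(\lambda\gamma^hN)-1$, the conditional distribution of $R\cap P$ given $P$ is $\theta$-spread.
\end{lemma}
\begin{proof}
Fix a non-empty set $J\subseteq U'$ and put $g_J=\Pr(J\subseteq R\cap P\mid P)$. For $A\subseteq U'\setminus J$, let $f(A)=\Pr(J\subseteq R\mid W=A\cup J)$. If $J\not\subseteq P$, then $g_J=0$. If $J\subseteq P$, then $J\subseteq W$ and
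\[
g_J=\Ex[f(W\setminus J)\mid P\setminus J].
\]
The event $J\subseteq P$ has probability $r^{|J|}$ and is independent of $(W\setminus J,P\setminus J)$. Moreover, $\Ex f^2\le\Ex f\le q^{-|J|}\Pr(J\subseteq R)$. Lemma~\ref{lem:hyp} on $U'\setminus J$ therefore gives
\[
\Ex\,g_J^{2h}\le(rq^{-h})^{|J|}\Pr(J\subseteq R)^h.
\]
By Markov's inequality, the probability that $g_J>\theta^{|J|}$ for some $J$ is at most
\[
\sum_{J\ne\emptyset}\lambda^{|J|}\Pr(J\subseteq R)^h=\Ex\,(1+\lambda)^{|R_1\cap\dots\cap R_h|}-1,
\]
where $R_1,\dots,R_h$ are independent copies of $R$. Use $1+\lambda\le e^\lambda$, and apply diffuseness to one copy at a time, with the parameters $\lambda,\lambda\gamma,\lambda\gamma^2,\dots$, all of which are at most $\sigma$. This yields
\[
\Ex\,e^{\lambda|R_1\cap\dots\cap R_h|}\le\Ex\,e^{\lambda\gamma|R_1\cap\dots\cap R_{h-1}|}\le\dots\le e^{\lambda\gamma^hN}.\qedhere
\]
\end{proof}

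The last ingredient is a form of the spread lemma~\cite{ALWZ}. The proof follows the entropy and resampling arguments of Tao~\cite{Tao} and of Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ}.

\begin{lemma}\label{lem:spread}
Let $Q$ be a $\theta$-spread random subset of a fixed set $P$, and put $\zeta=2/\log(1/\theta)$. If $\ell\ge0$ is an integer and $S$ is a $2^{-\ell}$-random subset of $P$, then
\[
\Ex\min_A|A\cap S|\le\zeta^\ell\,\Ex|Q|,
\]
where $A$ ranges over the support of $Q$.
\end{lemma}
\begin{proof}
The case $\ell=0$ is clear. For $\ell\ge1$, let $D$ be a $1/2$-random subset of $P$, independent of $Q$, and put $Y=Q\cup D$. Given $Y$, draw $Q'$ afresh from the conditional distribution of $Q$. Then $Q'$ is distributed as $Q$, and $Q'\subseteq Y$. Hence $Q_1=Q'\setminus D$ is contained in $Q\cap Q'$. In terms of entropy $H$ and mutual information $I$, measured in bits,
\[
I(Q;Q')\le I(Q;Y)=H(Y)-H(Y\mid Q)\le|P|-(|P|-\Ex|Q|)=\Ex|Q|.
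\]
For every fixed set $A$, spreadness gives
\[
\Ex\,\theta^{-|Q\cap A|}=\sum_{J\subseteq A}(1/\theta-1)^{|J|}\Pr(J\subseteq Q)\le2^{|A|}.
\]
Apply the inequality $\Ex_\nu\psi\le\mathrm{KL}(\nu\,\|\,\mu)+\log\Ex_\mu2^\psi$. Here $\mu$ is the distribution of $Q$, $\nu$ is its distribution given $Q'=A$, and $\psi=\log(1/\theta)\,|Q\cap A|$. Averaging over $A$, we get
\[
\log(1/\theta)\,\Ex|Q\cap Q'|\le I(Q;Q')+\Ex|Q'|\le2\,\Ex|Q|.
\]
Thus $\Ex|Q_1|\le\zeta\,\Ex|Q|$.

Given $D$, the set $Q_1$ is $\theta$-spread, because $Q_1\subseteq Q$ and $Q$ is independent of $D$. Each of its values has the form $A\setminus D$ with $A$ in the support of $Q$. We can generate $S$ as a $2^{-(\ell-1)}$-random subset of $P\setminus D$. Applying the induction hypothesis to $Q_1$ given $D$, and averaging over $D$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
\emph{Choice of constants:} Put $\tau=\lfloor4/\varepsilon\rfloor+2$ and $q=9^{-\tau}/2$. Choose $\theta\in(0,1)$ with $\zeta=2/\log(1/\theta)\le2^{-2(c+2)/\varepsilon}$. Then put
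\[
\alpha=\frac{\varepsilon}{8\ln\big(4/(\theta^2q)\big)},\qquad\gamma=e^{-(c+2)/\alpha},\qquad C=\frac\tau\gamma.
\]
These numbers, and all implied constants below, depend only on $\varepsilon$ and $c$. We take $N$ large in terms of them.

\medskip
\emph{Construction of $F$:} Start with $W$ uniform on $\cD$ and $R=\emptyset$. The set $W$ is $(1/2,\kappa_0)$-bounded with $\kappa_0=k\le N$, and $R$ is $(N^{-\varepsilon/4},0)$-diffuse. Apply Lemma~\ref{lem:round} $\tau$ times with $\gamma'=\gamma/\tau$. This produces sets $J_0,\dots,J_{\tau-1}$ and numbers $\kappa_1,\dots,\kappa_\tau$ with
\[
|J_j|\le\frac{C\kappa_j}2,\qquad\kappa_{j+1}\le\frac{N^{-\varepsilon/4}|J_j|}2\le\frac C4N^{-\varepsilon/4}\kappa_j.
\]
For large $N$ we have $\kappa_{j+1}\le\kappa_j/2$, so $F=J_0\cup\dots\cup J_{\tau-1}$ has at most $Ck$ elements. Since $\tau-1>4/\varepsilon$, we also have $\kappa_{\tau-1}=o(1)$. Hence $J_{\tau-1}=\emptyset$ and $\kappa_\tau=0$. We have obtained a repair $(W,R)$ on $U\setminus F$ in which $W$ is exactly $q$-random and $R$ is $(\sigma,\gamma)$-diffuse, with $\sigma=2^{-\tau}N^{-\varepsilon/4}$.

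\medskip
\emph{First thinning:} Put $r=N^{-\varepsilon/2}$ and $h=\lfloor\alpha\ln N\rfloor$. Then $(4/(\theta^2q))^h\le N^{\varepsilon/8}$. So Eq.~\eqref{eq:r} holds, and $\lambda\le N^{-3\varepsilon/8}\le\sigma$. Also $\gamma^h=\cO(N^{-c-2})$. By Lemma~\ref{lem:post}, the conditional distribution of $R\cap P$ given $P$ is $\theta$-spread, except with probability $\cO(N^{-c-1})$.

\medskip
\emph{Second thinning:} Put $\ell=\lfloor(\varepsilon/2)\log N\rfloor$, and let $S$ be a $2^{-\ell}$-random subset of $P$. Fix a value of $P$ for which the spread property holds. By Lemma~\ref{lem:spread}, the probability that $S$ meets every possible value of $R\cap P$ is at most $\zeta^\ell N=\cO(N^{-c-1})$. Otherwise, there is a value of $(W,R)$ with positive conditional probability and $R\cap S=\emptyset$. For this value,
\[
S\subseteq P\setminus R\subseteq W\setminus R\in\cD.
\]
Thus $S\in\cD$ with probability at least $1-N^{-c}$. The set $S$ is an $r2^{-\ell}$-random subset of $U\setminus F$, and $r2^{-\ell}\ge N^{-\varepsilon}$. Monotonicity in $p$ finishes the proof.
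\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GX}]
By Lemma~\ref{lem:geo}, the down-set $\cD(G)$ has $k\le\ln n!\le n\ln n$. Apply Theorem~\ref{thm:down} with $\varepsilon/3$ in place of $\varepsilon$, and put $p=N^{-\varepsilon/3}\ge n^{-2\varepsilon/3}$. For large $n$ we have $|U\setminus F|\ge n^2/4$, so $d/|U\setminus F|\le4n^{-\varepsilon}\le p$. By Lemma~\ref{lem:size}, the set $Z$ in (i) fails to be geodesic with probability at most $2N^{-c}\le n^{-c}/2$.

For (ii), the median property used in Lemma~\ref{lem:size} shows that a $p$-random subset of $U\setminus F$ has at least $d_1$ edges and at least $d_2$ non-edges with probability at least $1/4$. Given this event, choosing $d_1$ of its edges and $d_2$ of its non-edges uniformly produces the distribution of $Z$. The failure probability is therefore at most $4N^{-c}\le n^{-c}$.

For (iii), apply Lemma~\ref{lem:net} with $U'=U\setminus F$ and $b=\lceil(c+3)/\varepsilon\rceil$. The additional error is at most $n^2(4n^{-\varepsilon})^b\le n^{-c}/2$.
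\end{proof}

\begin{example}
Split a set of $N$ elements into blocks of a fixed size $w$, and let $\cD$ consist of the sets that contain no whole block. Then $k\le2^{1-w}N/w$. If $w\ge(c+1)/\varepsilon$, the choice $F=\emptyset$ works in Theorem~\ref{thm:down}. If $w<1/\varepsilon$, then $F$ must meet almost every block, so $|F|\ge(1-o(1))2^{w-1}k$. The constant in Theorem~\ref{thm:down} must therefore grow at least exponentially in $1/\varepsilon$.
\end{example}

\section{Lower Bounds and Discussion}\label{sec:low}
The next theorem shows that forbidden pairs cannot be avoided, and that Theorem~\ref{thm:GX} uses the right number of them. It concerns the edits themselves, so it applies to networks of any size and depth.

\begin{theorem}\label{thm:low}
Let $d\le N/2$, and let $Z$ denote a uniform $d$-subset of $U\setminus F$.
\begin{enumerate}
\item[(i)] There is a graph $G$ with $n$ vertices such that, for every $F$ with $|F|\le(n-1)/32$, the probability of $\GED(G,G\oplus Z)=d$ is at most $4e^{-d/(4n)}$.
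\item[(ii)] Let $0<\varepsilon\le1/2$, let $n$ be sufficiently large, and let $d\ge n^{1+\varepsilon}$. There is a graph $G$ with $n$ vertices such that, for every $F$ with
\[
|F|\le\frac{\varepsilon}{1024}\cdot\frac{n\log^2n}{\log(n^2/d)},
\]
the probability of $\GED(G,G\oplus Z)=d$ is at most $4\exp(-n^{\varepsilon/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction:} Let $s,w,M$ be positive integers with $sw+2^sM\le n$. Take disjoint groups $K_1,\dots,K_s$ of $w$ vertices, and a class $V_X$ of $M$ further vertices for each $X\subseteq\{1,\dots,s\}$. Join $V_X$ completely to $K_i$ for every $i\in X$. There are no other edges, and all labels are equal. We claim that if $|F|\le s2^sMw/16$, then
\begin{equation}\label{eq:low}
\mu_p(\cD(G))\le2\exp(-p^wM/2)\quad\text{on }U\setminus F.
\end{equation}

For a vertex $v$ in one of the classes, the \emph{bundle} $(v,i)$ consists of the $w$ pairs between $v$ and $K_i$. Call it \emph{open} if fewer than $w/2$ of these pairs lie in $F$. There are $s2^{s-1}$ indices $(X,i)$ with $i\notin X$. To such an index, assign the bundles $(v,i)$ with $v\in V_X\cup V_{X\cup\{i\}}$. Different indices receive disjoint sets of pairs. Hence the bundles of some index $(X,i)$ contain at most $Mw/8$ pairs of $F$. For this index, each of $V_X$ and $V_{X\cup\{i\}}$ has at least $M/2$ vertices $v$ with $(v,i)$ open.

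Let $S$ be a $p$-random subset of $U\setminus F$. An open bundle is \emph{hit} if all its pairs outside $F$ belong to $S$. These events are independent and have probability at least $p^w$. Except with probability $2\exp(-p^wM/2)$, there are hit bundles $(v,i)$ and $(v',i)$ with $v\in V_X$ and $v'\in V_{X\cup\{i\}}$. Let $T$ be their union. Then $|T|=2w$ and $|S\cap T|>w$. The transposition $\pi$ of $v$ and $v'$ satisfies $\pi(E)=E\sd T$, and so
\[
\rho(E,E\sd S)\le|T\sd S|=|S|+2w-2|S\cap T|<|S|.
\]
This proves Eq.~\eqref{eq:low}. By Lemmas~\ref{lem:geo} and~\ref{lem:size}, the probability of $\GED(G,G\oplus Z)=d$ is at most $4\exp(-p^wM/2)$ for every $p\le d/N$.

\medskip
\emph{Choice of parameters:} For (i), take $s=w=1$, $M=\lfloor(n-1)/2\rfloor\ge(n-1)/4$ and $p=d/N$. For (ii), take $p=d/n^2$ and
\[
s=\Big\lfloor\frac\varepsilon4\log n\Big\rfloor,\qquad w=\Big\lfloor\frac{(1-\varepsilon)\log n}{\log(1/p)}\Big\rfloor\ge1,\qquad M=\Big\lfloor\frac{n-sw}{2^s}\Big\rfloor.
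\]
For large $n$ we have $s\ge(\varepsilon/8)\log n$, $w\ge\log n/(4\log(1/p))$ and $2^sM\ge n/2$. The assumed bound on $|F|$ is therefore at most $s2^sMw/16$. Finally, $p^w\ge n^{-1+\varepsilon}$ and $M\ge n^{1-\varepsilon/4}/2$, so $p^wM/2\ge n^{\varepsilon/2}$.
\end{proof}

Table~\ref{tab:sum} combines Theorems~\ref{thm:GR}, \ref{thm:GX} and~\ref{thm:low}. Over the whole range $n^{1+\varepsilon}\le d\le n^{2-\varepsilon}$, the worst-case number of forbidden pairs has the same order. These pairs make up a fraction $\cO(\log n/n)$ of all pairs.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}\hline
Range of $d$ (with $d\le N/2$) & Forbidden pairs in the worst case\\\hline
$d=o(n/\log n)$ & none\\
$d=\omega(n)$ and $d\le n^{1+o(1)}$ & between $\Omega(n)$ and $\cO(n\log n)$\\
$n^{1+\varepsilon}\le d\le n^{2-\varepsilon}$ & $\Theta(n\log n)$\\
$d=n^{2-o(1)}$ & $\omega(n\log n)$\\\hline
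\end{tabular}
\caption{The number of pairs that must be forbidden for $d$ random flips to give distance exactly $d$ with probability tending to $1$.}\label{tab:sum}
\end{table}

The guarantee also covers intermediate graphs. Suppose that the pairs of a geodesic set are flipped one at a time, giving graphs $G_0,G_1,\dots,G_d$. The triangle inequality forces $\GED(G_i,G_j)=|i-j|$ for all $i$ and $j$. One successful run thus supplies $\binom{d+1}2$ pairs of graphs with known distances.

\section{Conclusion}\label{sec:concl}
We have shown that random edge edits of an arbitrary graph form a shortest edit path with high probability, for up to $n^{2-\varepsilon}$ edits, once $\cO(n\log n)$ pairs are forbidden. The number of forbidden pairs and the range of $d$ are both optimal. ReLU networks of constant depth and size $\cO(n^2d)$ can therefore generate graphs at a prescribed edit distance with high probability, and with certainty when $d$ is small.

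Several questions remain. The network of Theorem~\ref{thm:GR} is explicit, but we know no polynomial-time procedure for finding the weights in Theorem~\ref{thm:GC} or the forbidden set in Theorem~\ref{thm:GX}. Without forbidden pairs, the worst-case threshold for $d$ lies between the orders $n/\log n$ and $n$, and we have not located it more precisely. For $d=n^{2-o(1)}$, we have no upper bound that matches Theorem~\ref{thm:low}. Finally, our edits change only edges, and in a sparse graph all deletions may be forbidden. For molecular applications, it would be useful to know when connected graphs of bounded degree admit exact generation with comparable numbers of deletions, insertions and substitutions.

\begin{thebibliography}{99}
\bibitem{You} J. You, R. Ying, X. Ren, W. L. Hamilton and J. Leskovec. GraphRNN: Generating realistic graphs with deep auto-regressive models. \emph{ICML}, 2018.
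\bibitem{Huang} H. Huang, L. Sun, B. Du, Y. Fu and W. Lv. GraphGDP: Generative diffusion processes for permutation invariant graph generation. \emph{ICDM}, 2022.
\bibitem{GAs} M. Ghafoor and T. Akutsu. On the generative power of ReLU network for generating similar strings. \emph{IEEE Access} 12, 2024.
\bibitem{GAt} M. Ghafoor and T. Akutsu. Designing ReLU generative networks to enumerate trees with a given tree edit distance. arXiv:2510.10706, 2025.
\bibitem{GAg} M. Ghafoor and T. Akutsu. ReLU networks for exact generation of similar graphs. arXiv:2604.05929, 2026.
\bibitem{SF} A. Sanfeliu and K.-S. Fu. A distance measure between attributed relational graphs for pattern recognition. \emph{IEEE Trans. Syst. Man Cybern.} 13, 1983.
\bibitem{Zeng} Z. Zeng, A. K. H. Tung, J. Wang, J. Feng and L. Zhou. Comparing stars: On approximating graph edit distance. \emph{Proc. VLDB Endow.} 2, 2009.
\bibitem{Li} Y. Li, C. Gu, T. Dullien, O. Vinyals and P. Kohli. Graph matching networks for learning the similarity of graph structured objects. arXiv:1904.12787, 2019.
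\bibitem{BZ} J. Bai and P. Zhao. TaGSim: Type-aware graph similarity learning and computation. \emph{Proc. VLDB Endow.} 15, 2021.
\bibitem{Piao} C. Piao, T. Xu, X. Sun, Y. Rong, K. Zhao and H. Cheng. Computing graph edit distance via neural graph matching. \emph{Proc. VLDB Endow.} 16, 2023.
\bibitem{TLN} A. T\"uzen, H. Langseth and K. N{\o}rv{\aa}g. Scaling graph similarity learning with graph neural networks. arXiv:2611.09805, 2026.
\bibitem{CK} D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs. arXiv:1711.06783, 2017.
\bibitem{WXY} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{WL} Edit distance and domination within Weisfeiler--Leman classes. arXiv:2612.11574, 2026.
\bibitem{Muller} V. M\"uller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. \emph{J. Combin. Theory Ser. B} 22, 1977.
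\bibitem{BT} B. Bollob\'as and A. Thomason. Threshold functions. \emph{Combinatorica} 7, 1987.
\bibitem{CS} M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.
\bibitem{CPP} Containers meets Park--Pham. arXiv:2612.07914, 2026.
\bibitem{Marton} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194, 2021.
\bibitem{KB} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34, 1980.
\bibitem{Tao} T. Tao. The sunflower lemma via Shannon entropy. \emph{What's new} (blog), 2020.
\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
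\end{thebibliography}
\end{document}
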